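\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\sgn{\mathrm{sgn}}
\def\eps{\varepsilon}

\title{Convergence of the Unified Primal Dual Active Set Algorithm\\
for Strongly Correlated Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unified primal dual active set algorithm with continuation (UPDASC) of Huang, Jiao, Jin, Liu,
Lu and Yang is an undamped Newton type method for least squares with the $\ell^0$, bridge,
capped-$\ell^1$, SCAD or MCP penalty. It is known to converge to a $T$-sparse target from noise free
data when the restricted isometry constant is of order $T^{-1/2}$. We show that near orthogonality
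is not needed. Our condition allows any restricted condition number, and asks that the correlations
be summable up to a small perturbation. Under it, the $\ell^0$ algorithm keeps $O(T)$ active
indices, converges linearly to the noise level, and finds the oracle estimator under a minimal
signal strength condition. The other penalties converge as well if each warm start is refitted by
least squares. For geometrically decaying correlations, all five are covered without any
modification, at the price of logarithmic factors. In particular, for an autoregressive Gaussian
design with any correlation below one, the $\ell^0$ algorithm recovers every $T$-sparse vector in
$\mathbb{R}^p$ exactly from $O(T\log(ep/T))$ observations. Two counterexamples show that neither the
summability nor, for the capped-$\ell^1$ penalty, the refitting can be dropped from the main theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

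In this paper, we study an active set method for sparse recovery when the columns of the design
matrix are strongly correlated. The data are
\begin{equation*}
  y=\Psi x^\dag+\eta ,
\end{equation*}
where $\Psi\in\mathbb{R}^{n\times p}$ has columns $\psi_i$ of unit Euclidean norm, $\eta$ is noise,
and the target $x^\dag$ has support $S$ of size $T\ge1$. To avoid the bias of the lasso, one often
estimates $x^\dag$ through
\begin{equation}\label{eqn:model}
  \min_{x\in\mathbb{R}^p}\ \tfrac12\|\Psi x-y\|^2+\sum_{i=1}^p\rho_{\lambda,\tau}(x_i),
\end{equation}
with a nonconvex penalty of strength $\lambda$ and shape $\tau$. Standard choices are the $\ell^0$,
bridge and capped-$\ell^1$ penalties, the smoothly clipped absolute deviation (SCAD) and the minimax
concave penalty (MCP).

Huang et al.\ \cite{UPDAS} introduced one algorithm, UPDASC, for all five. It has no step size and
does not take the sparsity level as input. Their convergence theorem \cite[Theorem 4.1]{UPDAS}
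assumes $\eta=0$ and a restricted isometry property (RIP) with $\delta_{T+1}\le cT^{-1/2}$. This
requires at least of order $T^2$ observations even for independent Gaussian entries, and it fails as
soon as two columns have correlation above $cT^{-1/2}$. Yet their experiments succeed on Gaussian
designs with covariance $(\mu^{|i-k|})$ for $\mu$ up to $0.9$, where the condition number is about
$361$. They ask for a guarantee under conditions like those used for the lasso and for global
minimizers of \eqref{eqn:model}: a constant RIP bound, or restricted eigenvalues together with a
minimal signal strength \cite[Remark 4.2]{UPDAS}.

\subsection{Literature overview on convergence guarantees}

The existing results fall into two groups. The first treats nearly orthogonal designs. Primal dual
active set methods with continuation were analyzed for the lasso in \cite{FJL} and for the $\ell^0$
penalty in \cite{JJL}, under an RIP constant of order $T^{-1/2}$ or a coherence of order $T^{-1}$.
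Hard thresholding pursuit \cite{Foucart} and SDAR \cite{SDAR} need only that an isometry or
orthogonality constant be below a fixed number, but they are given the sparsity level. First order
thresholding methods with continuation were studied under the RIP in \cite{Ndaoud,HHY}.

The second group allows an arbitrary restricted condition number $\kappa$, for algorithms that are
designed to decrease an objective function. Greedy methods add one index at a time \cite{SSZ}. The
hard thresholding methods of \cite{JTK} cap the support at a user supplied size of order
$\kappa^2T$. Proximal gradient methods use a short step or a line search \cite{XZ,WLZ,LW}, and
multistage methods solve a sequence of convex problems \cite{ILAMM}. Descent is also enforced in the
recent pursuit method with continuation of \cite{WDY}, which tests each least squares step before
accepting it.

UPDASC has no such safeguard. It adds and removes any number of indices at once, and its inner
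iteration can cycle \cite{JJL}. We know of no convergence result for it that allows a large
condition number.

\subsection{Contributions}

The RIP compares small Gram submatrices with the identity. We compare them with an arbitrary matrix
of bounded absolute row sums, and place no restriction on the size of $\kappa$
(Assumption \ref{ass}).

First, we prove convergence along the whole path under this condition, with noise
(Theorem \ref{thm:main}). For the $\ell^0$ penalty the algorithm is unchanged and $\kappa$ is
arbitrary. The other penalties are covered unchanged in explicit ranges that include a constant RIP
bound, and for every $\kappa$ and $\tau$ if the warm starts are refitted. Except for the bridge
penalty, the oracle estimator is reached in finitely many steps when the signal is strong enough.

Second, for correlations that are local in the index, we treat the unchanged algorithm with all five
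penalties and every $\kappa$ (Theorem \ref{thm:finite}). The bounds lose a power of the number of
steps, which is logarithmic in the desired accuracy.

Third, we show why these restrictions appear (Proposition \ref{prop:counter}). Eigenvalue conditions
alone do not control the algorithm, so an additional hypothesis is needed to answer the question in
\cite{UPDAS}.

For correlated Gaussian designs, including both designs simulated in \cite{UPDAS},
Theorem \ref{thm:main} gives the sample size $O(T\log(ep/T))$, the minimax rate of estimation, and
support recovery at signal strength $O(\sigma\sqrt{\log p})$.

\subsection{Organization of the paper}

Section \ref{sec:setting} describes the algorithm and the condition on the design.
Section \ref{sec:main} states the convergence results, and Section \ref{sec:gauss} applies them to
Gaussian designs. All proofs are in the appendix.

\section{Problem formulation}\label{sec:setting}

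We write $G=\Psi^\top\Psi$, and $G_J$ for its principal submatrix on an index set $J$. The symbol
$\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{1\to1}$ is the largest absolute column
sum of a matrix. Subvectors are extended by zero when needed.

\subsection{The algorithm}

Each $\lambda$ determines a threshold $t$. It is $\sqrt{2\lambda}$ for the $\ell^0$ penalty,
$(2-\tau)[2(1-\tau)]^{\frac{\tau-1}{2-\tau}}\lambda^{\frac1{2-\tau}}$ for the bridge penalty, and
$\lambda$ for the other three. Given $x$, form the dual variable $d=\Psi^\top(y-\Psi x)$ and the sum
$s=x+d$. One \emph{step} with threshold $t$ computes
\begin{equation}\label{eqn:step}
  A^+=\{i:|s_i|>t\},\qquad G_{A^+}x^+_{A^+}=\Psi_{A^+}^\top y-\pi^+,\qquad x^+=0\ \text{ off }A^+ .
\end{equation}
Thus the new dual variable equals $\pi^+$ on $A^+$. The step is well defined if $G_{A^+}$ is
invertible. For $i\in A^+$, the entry $\pi_i^+$ is zero except in the following cases
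\cite[Table 2]{UPDAS}:
\begin{center}
\begin{tabular}{lll}
\hline
penalty & $\pi_i^+$ & condition\\
\hline
bridge, $0<\tau<1$ & $\lambda\tau|x_i|^\tau/x_i$ & $|x_i|\ge 2(1-\tau)t/(2-\tau)$\\
capped-$\ell^1$, $\tau>1/2$ & $t\,\sgn(s_i)$ & $|s_i|<(\tau+1/2)t$\\
SCAD, $\tau>2$ & $t\,\sgn(s_i)$ & $|s_i|\le2t$\\
 & $(\tau t\,\sgn(s_i)-x_i)/(\tau-1)$ & $2t<|s_i|<\tau t$ and $x_id_i\ge0$\\
MCP, $\tau>1$ & $(\tau t\,\sgn(s_i)-x_i)/\tau$ & $|s_i|<\tau t$ and $x_id_i\ge0$\\
\hline
\end{tabular}
\end{center}
For the $\ell^0$ penalty $\pi^+=0$, and we set $\tau=0$. The convergence proofs use only three
properties of these rules:
\begin{align}
  &|\pi_i^+|\le\min(|s_i|,2t) &&\text{for all five penalties},\label{P1}\\
  &\pi_i^+=0\ \text{ if }|s_i|>(\tau+1)t &&\text{except for the bridge penalty},\label{P2}\\
  &|\pi_i^+|\le\tfrac{\tau}{2(1-\tau)}\min(|x_i|,t) &&\text{for the bridge penalty}.\label{P3}
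\end{align}
To check them, note that $x_id_i\ge0$ places $x_i$ between $0$ and $s_i$, and that the bridge value
is at most $\tau t/(2-\tau)$ in modulus.

UPDASC starts from $x^0=0$ and $A_0=\emptyset$, with the $\lambda_0$ whose threshold is
$t_0=\|\Psi^\top y\|_\infty>0$. At \emph{level} $l=1,2,\dots$ it sets $\lambda=\gamma^l\lambda_0$,
where $0<\gamma<1$, and performs between one and $K$ steps, starting from the output of the previous
level. We number all steps consecutively, and write $t_j$, $A_j$ and $x^j$ for the threshold, active
set and result of step $j$. Then
\begin{equation*}
  \gamma t_j\le t_{j+1}\le t_j ,
\end{equation*}
and each new level multiplies the threshold by at most $\sqrt\gamma$. We do not use the optional cap
on the support size in \cite{UPDAS}.

We also consider one variant. With \emph{refitted warm starts}, each level begins from the ordinary
least squares solution on the last active set. This costs one more solve with a matrix that has
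just been used, and it leaves the step \eqref{eqn:step} and its fixed points unchanged.

\subsection{The condition on the design}

\begin{assumption}\label{ass}
There are numbers $0<\alpha\le1\le L$, $M\ge1$, $\delta>0$, an integer $N\ge T$, and a symmetric
matrix $\Sigma\in\mathbb{R}^{p\times p}$ with $\|\Sigma\|_{1\to1}\le M$, such that
\begin{equation*}
  \alpha I\preceq G_J\preceq LI\quad\text{and}\quad\|G_J-\Sigma_J\|\le\delta
  \qquad\text{for all }J\supset S\text{ with }|J|\le2N .
\end{equation*}
\end{assumption}

We put $\kappa=L/\alpha$. The first requirement is the sparse Riesz condition of \cite{ZH}. For
$\Sigma=I$ the second is the RIP, restricted to supersets of $S$. For a random design one takes
$\Sigma$ to be the covariance matrix or a banded approximation of it. The algorithm does not use
$\Sigma$.

Let $x^o$ be the oracle estimator, that is, the least squares solution supported on $S$. Put
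\begin{equation*}
  \xi=\Psi^\top(y-\Psi x^o),\qquad \omega=\max_{|F|=T}\frac{\|\xi_F\|}{\sqrt T},\qquad
  |x^o|_{\min}=\min_{i\in S}|x_i^o| .
\end{equation*}
Then $\xi_S=0$ and $\omega\le\|\xi\|_\infty$. For noise free data, $x^o=x^\dag$ and $\xi=0$.

\section{Consistency of UPDASC}\label{sec:main}

\subsection{Convergence along the whole path}

The following is our main result. It is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Fix $0<\alpha\le1\le L$, and suppose that one of the following holds:
\begin{itemize}
\item[$(\mathrm a)$] the penalty is $\ell^0$;
\item[$(\mathrm b)$] the penalty is the bridge, and $\frac{\tau}{2(1-\tau)}<\alpha$;
\item[$(\mathrm c)$] the penalty is any of the five, $\alpha>\frac12$ and $L\le\alpha+2$;
\item[$(\mathrm d)$] the penalty is any of the five, and the warm starts are refitted.
\end{itemize}
There exist $\delta_0,\gamma_0\in(0,1)$, depending only on $\alpha,L,\tau$ and, in case
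$(\mathrm d)$, on $K$, and a constant $C$ depending in addition on $M$, with the following property.
Let Assumption \ref{ass} hold with $\delta\le\delta_0$ and $N\ge CT$, and let $\gamma\in[\gamma_0,1)$.
\begin{itemize}
\item[$(\mathrm i)$] Every step with $t_j\ge C\omega$ is well defined, and
\begin{equation*}
  |A_j|\le CT,\qquad \|x^j-x^o\|\le C\sqrt T\,t_j .
\end{equation*}
\item[$(\mathrm{ii})$] Suppose that the penalty is not the bridge. If step $j$ and the
$\lceil C\log(2T)\rceil$ steps before it have thresholds in $[\,C\|\xi\|_\infty,\ |x^o|_{\min}/C\,]$,
then $A_j=S$ and $x^j=x^o$.
\end{itemize}
\end{theorem}

For noise free data the iterates therefore converge to $x^\dag$. Except for the bridge penalty, they
equal $x^\dag$ after $O(\log_{1/\gamma}(Ct_0/|x^\dag|_{\min})+\log(2T))$ levels. For arbitrary noise
we have $\sqrt T\omega\le\sqrt L\|\eta\|$ and $\|x^o-x^\dag\|\le\|\eta\|/\sqrt\alpha$, so stopping at
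a suitable multiple of $\|\eta\|/\sqrt T$ gives the error $O(\|\eta\|)$. No irrepresentable condition
is assumed. In case (d) the concavity of the penalty may exceed $\alpha$, unlike in \cite{WLZ,LW}.

The idea of the proof is as follows. Let $D$ measure the distance from $x^o$ to the vectors
supported on the current active set. Activating the missing indices reduces $D^2$ by at least the
fraction $1/\kappa$. Discarding indices increases it, by a multiple of the sum of their squared
coefficients. Eigenvalue bounds control this loss only by a large multiple of $D^2$. However, each
discarded coefficient is at most about $t$, and summability bounds the $\ell^1$ norm of the
coefficients outside $S$ by a multiple of $\sqrt TD$, up to a small remainder. The loss is thus of
order $t\sqrt TD$. It is linear in $D$, so the quadratic gain dominates once $D\gg t\sqrt T$,
whatever the value of $\kappa$.

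\begin{remark}
The hypothesis of \cite[Theorem 4.1]{UPDAS} implies $\delta_{T+1}\le\frac12T^{-1/2}$. Since
$\delta_{kr}\le k\delta_{2r}$ for positive integers $k,r$ \cite[Corollary 3.4]{NT}, it gives
$\delta_{2N}=O(T^{-1/2})$ for $N=\lceil CT\rceil$. For $T$ above a constant it is therefore a special
case of $(\mathrm c)$, with $\Sigma=I$, $\alpha=3/4$ and $L=5/4$.
\end{remark}

\begin{remark}
We have not optimized the constants, and in general $C$ is exponential in $\kappa\log\kappa$. Say
that $\Sigma$ has bandwidth $b$ if $\Sigma_{ik}=0$ for $|i-k|>b$. In that case the last assertion of
Lemma \ref{lem:local} makes $C$ polynomial in $\kappa$ and $b$, in case $(\mathrm a)$ and in case
$(\mathrm d)$ with fixed $K$.
\end{remark}

\subsection{All five penalties without refitting}

Outside the cases (a)--(d), the vector $\pi^+$ can keep wrong indices active and recruit new ones.
If the correlations are local, such indices spread only at a bounded speed, while the threshold
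falls geometrically. This gives the next result, proved in Appendix \ref{app:finite}.

\begin{theorem}\label{thm:finite}
There is a constant $C$, depending only on $\alpha$ and $L$, with the following property. Let
$m\ge1$ be an integer. Let Assumption \ref{ass} hold with $\Sigma$ of bandwidth $b\ge1$ and
\begin{equation*}
  \delta\le\alpha/2,\qquad Cm^2b\,\delta^2\log(1/\delta)\le1,\qquad N\ge CmbT\log(1/\delta).
\end{equation*}
Run UPDASC with any of the five penalties, any $\tau$ and $K$, and $\gamma^2\ge1-\frac1{2\kappa}$.
Then every step $j\le m$ with $t_j\ge2\|\xi\|_\infty$ is well defined, and
\begin{equation*}
  |S\cup A_j|\le N,\qquad\|x^j-x^o\|\le C\sqrt N\,t_j .
\end{equation*}
\end{theorem}

\subsection{The role of the hypotheses}

\begin{proposition}\label{prop:counter}
There are absolute constants $0<\alpha\le1\le L$ such that, for each $m\ge4$, each of the following
occurs for some noise free problem with unit columns and $\alpha I\preceq G\preceq LI$.
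\begin{itemize}
\item[$(\mathrm i)$] $T=2^{16}+m$. For the $\ell^0$ penalty, every $K$ and every $\gamma$ with
$\gamma^m\ge0.8$, some active set has at least $4^{m+4}$ elements.
\item[$(\mathrm{ii})$] $T=2$, $p=m+2$, and the entries of $G$ decay geometrically away from the
diagonal, uniformly in $m$. For the capped-$\ell^1$ penalty with $\tau=8$, $K=1$ and every
$\gamma\ge0.95$, the active set eventually gains one index per step until it contains all $p$ indices.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:counter}. Part (i) shows that Theorem \ref{thm:main} is false
under eigenvalue conditions alone. Part (ii) shows that the refitting in case (d) cannot be omitted
in general, and that $N$ in Theorem \ref{thm:finite} must grow at least linearly with $m$.

\section{Correlated Gaussian designs}\label{sec:gauss}

Let $Z\in\mathbb{R}^{n\times p}$ have independent $\mathcal N(0,\Omega)$ rows, and let $\Psi$ be $Z$
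with normalized columns. We assume that $\Omega$ has unit diagonal and that its spectrum lies in a
fixed compact subinterval of $(\alpha,L)$. The constants $c,C,C'$ below do not depend on $n$, $p$,
$T$, $m$ or the data. Both corollaries are proved in Appendix \ref{app:gauss}.

\begin{corollary}\label{cor:main}
Suppose that $\|\Omega\|_{1\to1}\le M$, or that $\Omega$ is the Toeplitz matrix of a fixed continuous
spectral density. Let one of $(\mathrm a)$--$(\mathrm d)$ hold, let $\gamma\ge\gamma_0$, and let
\begin{equation*}
  n\ge CT\log(ep/T).
\end{equation*}
With probability at least $1-2e^{-cn}$, the conclusions of Theorem \ref{thm:main} hold
simultaneously for all targets with $T$ nonzero entries and all noise vectors.

If $x^\dag$ is fixed and $\eta\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$, is independent of $\Psi$,
then the following hold outside a further event of probability at most $C/p$.
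\begin{itemize}
\item[$(\mathrm i)$] The last iterate with $t_j\ge C\sigma\sqrt{\log(ep/T)}$, or $x^0$ if there is
none, is within $C'\sigma\sqrt{T\log(ep/T)}$ of $x^\dag$.
\item[$(\mathrm{ii})$] If the penalty is not the bridge, $|x^\dag|_{\min}\ge C\sigma\sqrt{\log p}$
and $1-\gamma\le c/\log(2T)$, then the solution path contains $x^o$.
\end{itemize}
\end{corollary}

The rate in (i) is the minimax rate \cite{RWY}. The Toeplitz case includes correlations that are not
summable. It is covered because $\delta_0$ does not depend on $M$.

\begin{corollary}\label{cor:finite}
Suppose that $|\Omega_{ik}|\le M\mu^{|i-k|}$ for some $\mu<1$, and let
$n\ge CTm^3\log^4(2m)\log p$. With probability at least $1-2/p$, the following holds for all targets
with $T$ nonzero entries, all noise vectors, all five penalties without refitting, and
$\gamma^2\ge1-\frac1{2\kappa}$. Every step $j\le m$ with $t_j\ge2\|\xi\|_\infty$ is well defined, and
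\begin{equation*}
  \|x^j-x^o\|\le C\sqrt{Tm}\,\log(2m)\,t_j .
\end{equation*}
\end{corollary}

For fixed $\gamma$ and $K$, a threshold $t<t_0$ is reached after $m=O(1+\log(t_0/t))$ steps, so the
extra factors are logarithmic. If $\eta=0$ and the error is below $|x^\dag|_{\min}$, then
$S\subset A_j$, and one least squares solve on $A_j$ returns $x^\dag$. Both corollaries apply to the
two designs in the simulations of \cite{UPDAS}: the moving average design, and the autoregressive
design with any $\mu<1$.

\section{Conclusions}

We have shown that UPDASC does not need a nearly orthogonal design. Under summable correlations its
$\ell^0$ version converges for every restricted condition number, from a number of Gaussian
observations of optimal order. The other penalties need either a refitted warm start or, for local
correlations, additional logarithmic factors.

Two questions remain. Our counterexample to convergence with bounded active sets without refitting
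concerns the capped-$\ell^1$ penalty, and we have not settled this question for the bridge, SCAD and
MCP outside the cases (b) and (c). Also, our constants are far too large to predict performance at
moderate sample sizes, and their true dependence on $\kappa$ is unknown.

\appendix
\section{Appendix}

\subsection{Two lemmas}

Let Assumption \ref{ass} hold. For a set $A$ with $|S\cup A|\le N$, let $\hat x$ minimize
$\|\Psi(x^o-v)\|$ over vectors $v$ supported in $A$, and put
\begin{equation*}
  B=S\setminus A,\quad \hat e=x^o-\hat x,\quad \hat d=G\hat e,\quad \hat s=\hat x+\hat d,\quad
  D(A)=\|\Psi\hat e\|/\sqrt\alpha .
\end{equation*}
Then $\hat d_A=0$ and $\|x^o_B\|\le\|\hat e\|\le D(A)$. Since
$\alpha D(A)^2=\langle\hat e,\hat d\rangle=\langle x^o_B,\hat d_B\rangle$, we get
\begin{equation}\label{eqn:gain}
  \|\hat d_B\|\ge\alpha D(A),\qquad\text{and in particular}\qquad
  \|x^o\|\le D(\emptyset)\le\sqrt T\,t_0/\alpha .
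\end{equation}
The second statement uses $(Gx^o)_S=\Psi_S^\top y$.

Every iterate is a vector $x$ supported in a set $A$ whose dual variable equals a given vector $\pi$
on $A$. So is every refitted warm start, with $\pi=0$. Put $e=x^o-x$. From $d=Ge+\xi$ we obtain
\begin{equation}\label{eqn:split}
\begin{gathered}
  e=\hat e+G_A^{-1}(\pi-\xi_A),\qquad s=x^o+\xi+(G-I)e=\hat s+\xi+z,\\
  \text{where}\quad z=(G-I)G_A^{-1}(\pi-\xi_A).
\end{gathered}
\end{equation}
If $J\supset S\cup A$ and $|J|\le2N$, then $\|G_J-I\|\le L$, and hence
$\|z_J\|\le\kappa\|\pi-\xi_A\|$.

The first lemma is the standard progress estimate for greedy methods (cf.\ \cite{SSZ,JTK}), with the
cost of the omitted indices kept explicit.

\begin{lemma}\label{lem:energy}
Let $|S\cup A|\le N$, $|S\cup A^+|\le N$ and $O=(S\cup A)\setminus A^+$. Then
\begin{equation*}
  D(A^+)^2\le(1-1/\kappa)D(A)^2+\kappa\|\hat s_O\|^2 .
\end{equation*}
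\end{lemma}
\begin{proof}
Let $h=L^{-1}\hat d_{B\cap A^+}-\hat x_{A\setminus A^+}$. The two terms have disjoint supports, and
$\hat x+h$ is supported in $A^+$. Using $\hat d_A=0$,
\begin{align*}
  \alpha D(A^+)^2\le\|\Psi(\hat e-h)\|^2
  &\le\alpha D(A)^2-2\langle\hat d,h\rangle+L\|h\|^2\\
  &=\alpha D(A)^2-L^{-1}\|\hat d_B\|^2+L^{-1}\|\hat d_{B\setminus A^+}\|^2
    +L\|\hat x_{A\setminus A^+}\|^2 .
\end{align*}
We have $\hat s=\hat d$ on $B$ and $\hat s=\hat x$ on $A$, so the last two terms add up to at most
$L\|\hat s_O\|^2$. Now apply \eqref{eqn:gain}.
\end{proof}

Next let $J\supset S\cup A$ with $|J|\le2N$. For $v\in\mathbb{R}^J$, let $u\in\mathbb{R}^J$ solve
$(G_Ju)_A=v_A$ and $u_{J\setminus A}=v_{J\setminus A}$, and define $Wv=(G_J-I)u$. By
\eqref{eqn:split},
\begin{equation}\label{eqn:W}
  \hat s=Wx^o_B\quad\text{and}\quad s=\xi+W(x^o_B+\pi-\xi_A)\qquad\text{on }J\setminus S .
\end{equation}
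The second lemma approximates an inverse by a polynomial, a device due to Demko, Moss and Smith
\cite{DMS}.

\begin{lemma}\label{lem:local}
Let $\delta\le\alpha/2$ and $\ell=\lceil4\kappa\log(1/\delta)\rceil$. There is a matrix
$\widetilde W$ with
\begin{equation*}
  \|W-\widetilde W\|\le C_0\delta,\qquad\|\widetilde W\|_{1\to1}\le\Lambda,
\end{equation*}
where $C_0$ depends only on $\alpha,L$, and $\Lambda=(1+M)(1+\ell(1+M)^\ell)$. If $\Sigma$ has
bandwidth $b$, then $\widetilde W$ has bandwidth $r=(\ell+1)b$, and one may take
$\Lambda=C_0\sqrt{2r+1}$.
\end{lemma}
\begin{proof}
The spectrum of $\Sigma_A$ lies in $[\alpha/2,2L]$. Put
$Q=\frac1{2L}\sum_{k=0}^{\ell-1}(I-\frac1{2L}\Sigma_A)^k$. Then
\begin{equation*}
  \|G_A^{-1}-Q\|\le\|G_A^{-1}-\Sigma_A^{-1}\|+\|\Sigma_A^{-1}(I-\tfrac1{2L}\Sigma_A)^\ell\|
  \le\frac{2\delta}{\alpha^2}+\frac2\alpha e^{-\ell/(4\kappa)}\le\frac{4\delta}{\alpha^2}.
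\end{equation*}
Let $\Pi$ be the coordinate projection onto $J\setminus A$, and pad $G_A^{-1}$ and $Q$ with zeros.
Then $W=(G_J-I)\bigl(\Pi+G_A^{-1}(I-G_J\Pi)\bigr)$. Define
\begin{equation*}
  \widetilde W=(\Sigma_J-I)\bigl(\Pi+Q(I-\Sigma_J\Pi)\bigr).
\end{equation*}
The spectral norms of all factors are bounded in terms of $\alpha$ and $L$. Replacing the factors one
at a time gives $\|W-\widetilde W\|\le C_0\delta$, and we may also assume
$\|\widetilde W\|\le C_0$. The norm $\|\cdot\|_{1\to1}$ is submultiplicative and does not increase
on passing to a submatrix, which gives the first value of $\Lambda$. Bandwidths, measured in the
original indices, add under multiplication. In the banded case each column of $\widetilde W$ thus has
at most $2r+1$ nonzero entries, which gives the second value.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\eps\in(0,\frac12]$. It is fixed in Step 4, independently of $M$. Put
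$\delta_0=\min(\alpha/2,\eps/C_0)$. We may assume $\delta=\delta_0$. Take $\Lambda$ from
Lemma \ref{lem:local}, and let
\begin{equation*}
  H=\Lambda/\eps^2+L/\eps+\tau+1 .
\end{equation*}
We consider only steps with threshold $t\ge\omega/\eps$. Call a step \emph{clean} if the penalty is
not the bridge and $\|\xi\|_\infty/\eps\le t\le|x^o|_{\min}/H$. Put $R=0$ for a clean step, and
$R=t\sqrt T$ otherwise. Since $\|\xi_F\|\le\omega\sqrt{\max(|F|,T)}$ and
$\|\xi_F\|\le\|\xi\|_\infty\sqrt{|F|}$, in both cases
\begin{equation}\label{eqn:noise}
  \|\xi_F\|\le\eps\bigl(t\sqrt{|F|}+R\bigr)\qquad\text{for every set }F .
\end{equation}
Consider one step whose input $(x,A,\pi)$ satisfies $|S\cup A|\le N$. Write
\begin{equation*}
  D=D(A),\qquad P=\|\pi\|,\qquad X=\|\xi_A\|,\qquad E=D+(P+X)/\alpha ,
\end{equation*}
and use a superscript $+$ for the output. By \eqref{eqn:split}, $\|e\|\le E$.

\medskip\noindent\emph{Step 1: the number of wrong indices.}
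This count is usual in homotopy arguments (cf.\ \cite{XZ,Ndaoud}). Let $F\subset A^+\setminus S$ with
$|F|\le N$. By \eqref{eqn:split} on $S\cup A\cup F$, we have
$t\sqrt{|F|}\le\|s_F\|\le LE+\|\xi_F\|$. With \eqref{eqn:noise} this gives
\begin{equation}\label{eqn:count}
  t\sqrt{|F|}\le2LE+R .
\end{equation}
In Steps 2--4 we assume $|S\cup A^+|\le N$, which Step 5 verifies, and we put $J=S\cup A\cup A^+$.
Taking $F=A^+\setminus S$ in \eqref{eqn:noise} and \eqref{eqn:count},
\begin{equation}\label{eqn:X}
  X^+\le2L\eps E+R .
\end{equation}

\noindent\emph{Step 2: two small quantities.}
Let
\begin{equation*}
  Y=\Bigl(\sum_{i\in J\setminus S}\min(|\hat s_i|,t)^2\Bigr)^{1/2}.
\end{equation*}
We use \eqref{eqn:W}, Lemma \ref{lem:local}, and the inequalities
$\min(|u+v|,t)\le\min(|u|,t)+|v|$ and $\min(|u|,t)^2\le t|u|$. They give
\begin{equation*}
  Y\le\bigl(t\|\widetilde Wx^o_B\|_1\bigr)^{1/2}+\|(W-\widetilde W)x_B^o\|
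  \le\bigl(\Lambda t\sqrt{|B|}\,D\bigr)^{1/2}+\eps D .
\end{equation*}
Moreover $t\sqrt{|B|}\le R+D/H$. This is trivial if the step is not clean, and otherwise follows from
$Ht\sqrt{|B|}\le\|x_B^o\|\le D$. Since $\Lambda/H\le\eps^2$ and
$\sqrt{\Lambda RD}\le\eps D+\Lambda R/\eps$,
\begin{equation}\label{eqn:Y}
  Y\le3\eps E+\Lambda R/\eps .
\end{equation}

Let $S'=\{i\in S:|s_i|\le(\tau+1)t\}$ for a clean step, and $S'=S$ otherwise. By \eqref{P2}, every
$i\in S\setminus S'$ belongs to $A^+$ and has $\pi_i^+=0$. In a clean step,
$|s_i-x_i^o|\ge Lt/\eps$ on $S'$, whereas $\|(s-x^o)_S\|\le LE$. Hence in both cases
\begin{equation}\label{eqn:S}
  t\sqrt{|S'|}\le\eps E+R .
\end{equation}

\noindent\emph{Step 3: bounds for $D^+$ and $P^+$.}
On $O=(S\cup A)\setminus A^+$ we have $|s_i|\le t$, and so
$|\hat s_i|\le\min(|\hat s_i|,t)+|\xi_i|+|z_i|$. Also $O\cap S\subset S'$ and $\|\xi_O\|\le X$.
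With $q_0=\sqrt{1-1/\kappa}$, Lemma \ref{lem:energy} yields
\begin{equation}\label{eqn:D}
  D^+\le q_0D+\sqrt\kappa\bigl(Y+t\sqrt{|S'|}+X+\kappa(P+X)\bigr).
\end{equation}
We claim that
\begin{equation}\label{eqn:P}
  P^+\le g(P+X)+2Y+2t\sqrt{|S'|}+X^+ ,
\end{equation}
where $g=\kappa$ in case (d), and $g<1$ depends only on $\alpha,L,\tau$ in cases (a)--(c).

By \eqref{P1}, the part of $\pi^+$ on $S$ has norm at most $2t\sqrt{|S'|}$, and on $A^+\setminus S$
\begin{equation*}
  |\pi_i^+|\le2\min(|\hat s_i|,t)+|\xi_i|+|z_i| .
\end{equation*}
Thus \eqref{eqn:P} holds for any $g$ with $\|z_J\|\le g\|\pi-\xi_A\|$, and in particular for
$g=\kappa$. In case (a), $P^+=0$ and we take $g=0$.

In case (b), put $g=\frac{\tau}{2(1-\tau)\alpha}<1$. By \eqref{P3}, $\pi^+$ vanishes off $A$. On $A$
we have $x=\hat s-G_A^{-1}(\pi-\xi_A)$. So \eqref{P3} bounds the norm of $\pi^+$ off $S$ by
$g\alpha Y+g(P+X)$, which gives \eqref{eqn:P}.

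In case (c), let $\chi(u)=(L+\alpha-2)u+1-\alpha L$. Then $(u-1)^2\le\chi(u)$ on $[\alpha,L]$. The
function $u^2-\chi(u)$ equals $2\alpha-1>0$ at $u=\alpha$, and its derivative on $[\alpha,L]$ is at
least $\alpha+2-L\ge0$. Hence $g^2:=\max_{[\alpha,L]}\chi(u)/u^2<1$. The vector
$v=G_A^{-1}(\pi-\xi_A)$ is supported in $A$, and $\chi$ is affine, so
\begin{equation*}
  \|z_J\|^2=\|(G_J-I)v\|^2\le v^\top\chi(G_J)v=v^\top\chi(G_A)v\le g^2\|G_Av\|^2
  =g^2\|\pi-\xi_A\|^2 .
\end{equation*}
This proves the claim.

\medskip\noindent\emph{Step 4: a contracting quantity.}
Let $C_1=10\kappa^2$. By \eqref{eqn:X}--\eqref{eqn:P}, with a constant $C'$ depending on
$\kappa,\Lambda,\eps$,
\begin{equation}\label{eqn:system}
\begin{aligned}
  D^+&\le q_0D+C_1(P+X+\eps E)+C'R,\\
  P^+&\le gP+C_1(X+\eps E)+C'R,\\
  X^+&\le C_1\eps E+C'R .
\end{aligned}
\end{equation}
Let $D_j,P_j,X_j$ be the quantities of the iterate $x^j$, and put $V_j=D_j+a_jP_j+a'X_j$ with the
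following weights.

In cases (a)--(c), let $a_j=2C_1/(1-g)$ and $q_1=\max(q_0,\frac{1+g}2)$. Then
$C_1+ga_{j+1}\le q_1a_j$.

In case (d), let $a_0=1$, let $a_j=(2C_1+2\kappa)^{K-k}$ if step $j$ is the $k$th of its level, and
let $q_1=\max(q_0,\frac12)$. Then $C_1+ga_{j+1}\le q_1a_j$ if steps $j$ and $j+1$ belong to the same
level. Otherwise the input of step $j+1$ is refitted, so it has $D=D_j$, $X=X_j$ and $P=0$.

In all cases let $\bar a$ be the largest possible value of $a_j$, and $a'=4C_1\bar a$. Then
$C_1(1+\bar a)\le q_1a'$. All weights are at least one, so the input of step $j+1$ has
$E\le V_j/\alpha$. Adding the inequalities \eqref{eqn:system} with weights $1,a_{j+1},a'$ gives
\begin{equation*}
  V_{j+1}\le\bigl(q_1+C_1(1+\bar a+a')\eps/\alpha\bigr)V_j+C_2R,\qquad C_2=(1+\bar a+a')C' .
\end{equation*}
The numbers $q_1,C_1,\bar a,a'$ depend on neither $\eps$ nor $M$. We now fix $\eps$ so small that
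\begin{equation}\label{eqn:V}
  V_{j+1}\le qV_j+C_2R,\qquad q=(1+q_1)/2<1 .
\end{equation}

\noindent\emph{Step 5: proof of} (i).
Put
\begin{equation*}
  \gamma_0=\frac{1+q}2,\qquad C_3=\max\Bigl(\frac1\alpha,\frac{C_2}{1-q/\gamma_0}\Bigr),\qquad
  C_4=\frac{2LC_3}{\alpha\gamma_0}+1,
\end{equation*}
and let $N\ge(C_4^2+1)T$. We show by induction that
\begin{equation*}
  |A_j\setminus S|\le C_4^2T\qquad\text{and}\qquad V_j\le C_3\sqrt T\,t_j .
\end{equation*}
For $j=0$ this follows from \eqref{eqn:gain}. Suppose that it holds for $j$. By \eqref{eqn:count}
and $t_j\le t_{j+1}/\gamma_0$, every subset of $A_{j+1}\setminus S$ with at most $N$ elements has at
most $C_4^2T<N$ elements. Hence $|A_{j+1}\setminus S|\le C_4^2T$ and $|S\cup A_{j+1}|\le N$. So the
step is well defined, and \eqref{eqn:V} gives
\begin{equation*}
  V_{j+1}\le(qC_3/\gamma_0+C_2)\sqrt T\,t_{j+1}\le C_3\sqrt T\,t_{j+1}.
\end{equation*}
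Since $\|x^j-x^o\|\le V_j/\alpha$, assertion (i) follows.

\medskip\noindent\emph{Step 6: proof of} (ii).
If $C\ge\max(H,1/\eps)$, all the steps in question are clean. By \eqref{eqn:V}, a clean step
multiplies the ratio $V_j/t_j$ by at most $q/\gamma_0<1$. This ratio never exceeds $C_3\sqrt T$.
For $C$ large, after $\lceil C\log(2T)\rceil$ clean steps the input of the next step therefore
satisfies $2LE<t$. That step is clean too, so $R=0$. Now \eqref{eqn:count} gives $A^+\subset S$, and
\eqref{eqn:S} gives $S'=\emptyset$. Thus $A^+=S$ and $\pi^+=0$, which means $x^+=x^o$. \qed

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}

Let $r=(\ell+1)b$ be as in Lemma \ref{lem:local}. Since $\delta\le\frac12$, we have
$r\le7\kappa b\log(1/\delta)$. Put $C_5=(50C_0\kappa^2)^2$. For $C$ large the hypotheses imply
\begin{equation}\label{eqn:budget}
  3mr\,(T+mC_5\delta^2N)\le N .
\end{equation}
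Let $U_{j+1}$ be the set of indices in $A_{j+1}$ at distance more than $r$ from $S\cup A_j$, and let
$U_0=\emptyset$. We show by induction that
\begin{equation*}
  |U_j|\le C_5\delta^2N,\qquad|S\cup A_j|\le N,\qquad D(A_j)\le10\kappa^2\sqrt N\,t_j .
\end{equation*}
For $j=0$ this follows from \eqref{eqn:gain}. Suppose that it holds up to $j<m$, and let $A=A_j$ and
$t=t_{j+1}\ge2\|\xi\|_\infty$. As $t_j\le2t$, \eqref{P1} gives $\|\pi-\xi_A\|\le5t\sqrt N$. So the
vector $v=x^o_B+\pi-\xi_A$, which is supported in $S\cup A$, has $\|v\|\le25\kappa^2t\sqrt N$.

Take $F\subset U_{j+1}$ with $|F|\le N$, and apply Lemma \ref{lem:local} with $J=S\cup A\cup F$. The
vector $\widetilde Wv$ vanishes on $F$. By \eqref{eqn:W},
\begin{equation*}
  \tfrac t2\sqrt{|F|}\le\|(s-\xi)_F\|\le\|(W-\widetilde W)v\|\le25C_0\kappa^2\delta\,t\sqrt N .
\end{equation*}
Thus $|F|\le C_5\delta^2N<N$, and therefore $|U_{j+1}|\le C_5\delta^2N$.

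By the definition of the sets $U_k$, every index of $S\cup A_{j+1}$ is within distance $(j+1)r$ of
$S\cup U_1\cup\dots\cup U_{j+1}$. Hence \eqref{eqn:budget} gives $|S\cup A_{j+1}|\le N$, and the step
is well defined.

On $O=(S\cup A)\setminus A_{j+1}$ we have $|s_i|\le t$. By \eqref{eqn:split},
$\|\hat s_O\|\le(\frac32+5\kappa)t\sqrt N\le7\kappa t\sqrt N$. Since
$(1-\frac1\kappa)/\gamma^2\le1-\frac1{2\kappa}$, Lemma \ref{lem:energy} gives
\begin{equation*}
  D(A_{j+1})^2\le\bigl[(1-\tfrac1{2\kappa})100\kappa^4+49\kappa^3\bigr]Nt^2\le100\kappa^4Nt^2 .
\end{equation*}
This completes the induction. Finally, \eqref{eqn:split} and \eqref{P1} give
$\|x^j-x^o\|\le D(A_j)+\frac{5}{2\alpha}\sqrt N\,t_j$. \qed

\subsection{Two counterexamples}\label{app:counter}

\noindent\textbf{Proof of Proposition \ref{prop:counter}(i).}
The true columns are $2^{16}+m$ orthonormal vectors. Let $a_1$ be $2^{-8}$ times the sum of the first
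$2^{16}$ of them, and call the others $a_2,\dots,a_{m+1}$. The data are
\begin{equation*}
  y=\sum_{k=1}^{m+1}2^{k+6}a_k ,
\end{equation*}
so the first $2^{16}$ true coefficients equal $\frac12$. With further orthonormal vectors
$g_0,\dots,g_m$, put
\begin{equation*}
  f_k=2(a_k+12a_{k+1}+2g_k+g_{k-1}),\qquad\|f_k\|^2=600,\qquad1\le k\le m .
\end{equation*}
The remaining columns form groups $F_1,\dots,F_m$ of sizes $n_1=2^{16}$ and $n_k=4^{k+4}$ for
$k\ge2$. For $i\in F_k$ let $\psi_i=f_k/\sqrt{n_k}+h_i$. Here the $h_i$, $i\in F_k$, are the vertices
of a centered regular simplex, with $\|h_i\|^2=1-600/n_k$, in a subspace orthogonal to everything
else.

Coefficient vectors on $F_k$ with sum zero are eigenvectors of $G$, with eigenvalue
$\frac{n_k-600}{n_k-1}\in[\frac12,1]$. On their orthogonal complement, $G$ is the Gram matrix of the
true columns and the $f_k$. Its spectrum is bounded above and below independently of $m$, because
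$\|\sum_ku_k(2g_k+g_{k-1})\|\ge\|u\|$.

We first show by induction that $A_j=\{a_k:k\ge2,\ 2^{k+6}>t_j\}$ as long as $t_j\ge1$. For such an
active set, $s=x^\dag$ on $S$. If some $a_k$ with $k\ge2$ is inactive, then $t_j\ge256$, and
$|d_i|\le200\le t_{j+1}$ on all groups. Otherwise the residual is $2^7a_1$, so $d_i=1$ on $F_1$ and
$d_i=0$ on the other groups. This proves the claim. It also shows that the first step with $t_j<1$
has the active set $F_1\cup\{a_2,\dots,a_{m+1}\}$.

Say that an active set is at stage $k$ if it contains $F_k$ and all $a_l$ with $l>k$, and contains no
column from $a_k$, from $F_{k-1}$, or from any $F_l$ with $l>k$. We have just reached stage $1$. At
stage $k$, consider the span of the $a_l$ with $l\ge k$, the $g_l$ with $l\ge k-1$, and the $h_i$ of
the groups $F_l$ with $l\ge k$. Each active column lies in this space or is orthogonal to it, so the
least squares problem splits. Within this space the fit and the residual are
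\begin{equation*}
  \frac{2^{k+6}}{12}f_k+\sum_{l>k+1}2^{l+6}a_l
  \qquad\text{and}\qquad\frac{2^{k+6}}6(5a_k-2g_k-g_{k-1}).
\end{equation*}
Hence $s=0$ at $a_{k+1}$, and $s=2^{l+6}$ at $a_l$ for $l>k+1$. Moreover $|s_i|\le\frac13$ on $F_k$,
$s_i=-\frac43$ on $F_{k+1}$, and $s_i=0$ on the later groups. A step with threshold in
$[\frac13,\frac43)$ therefore leads to stage $k+1$. Since $\gamma^m\ge0.8$, stage $m$ is reached, and
$|F_m|=4^{m+4}$. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:counter}(ii).}
Take unit vectors $\phi_1,\phi_2$ with inner product $-\frac38$. For $3\le k\le m$ let
\begin{equation*}
  \phi_k=-\tfrac35(\phi_{k-1}+\phi_{k-2})+\zeta_k ,
\end{equation*}
where $\zeta_k$ is orthogonal to $\phi_1,\dots,\phi_{k-1}$ and $\|\zeta_k\|^2=\frac{11}{20}$. The
Gram matrix $\Phi_k$ of $\phi_1,\dots,\phi_k$ is the covariance matrix of a stationary autoregressive
process with unit variance, whose characteristic roots have modulus $\sqrt{3/5}$. Its entries decay
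geometrically, and its spectrum is bounded above and below uniformly in $k$. The formula for the
inverse of a bordered matrix gives
\begin{equation*}
  \Phi_3^{-1}\mathbf 1=(4,4,4),\qquad
  \Phi_{k+1}^{-1}\mathbf 1=(\Phi_k^{-1}\mathbf 1,0)+4\,(0,\dots,0,\tfrac35,\tfrac35,1).
\end{equation*}
So for $k\ge3$ all entries of $\Phi_k^{-1}\mathbf 1$ lie in $[4,8.8]$.

Let $v,w$ be orthonormal and orthogonal to all $\phi_k$. For a small absolute constant $\beta>0$ and
$c=\sqrt{1-\beta^2}$, define the unit columns
\begin{equation*}
  \psi_\pm=\beta v\pm cw,\qquad\psi_k=c\phi_k+\beta v\ \ (k\le3),\qquad\psi_k=\phi_k\ \ (k>3).
\end{equation*}
They arise from $v,w,\phi_1,\dots,\phi_m$ by a fixed invertible change of five vectors, so $G$ has the
stated properties. Let $S=\{+,-\}$ and $x^\dag_\pm=1/(2\beta^2)$. Then $y=v/\beta$, and $\Psi^\top y$
is the indicator vector of $\{+,-,1,2,3\}$. Thus $t_j=\gamma^j$.

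At first these five indices are active, with $\pi=t_j\mathbf 1$, $x^j=(1-t_j)x^\dag$ and residual
$t_jy$. This continues until $s_\pm$ reaches $8.5$ times the next threshold. That step produces the
following state with $k=3$ and $\varsigma=1$:
\begin{equation}\label{eqn:state}
  A_j=\{+,-,1,\dots,k\},\qquad\pi_\pm=0,\qquad\pi_1=\dots=\pi_k=\varsigma t_j,\qquad\varsigma=\pm1 .
\end{equation}
In this state the residual is orthogonal to $v$ and $w$, and so lies in the span of
$\phi_1,\dots,\phi_k$.

First compute with $c$ replaced by $1$. Then
$(x_1,\dots,x_k)=-\varsigma t_j\Phi_k^{-1}\mathbf 1$, and $d_i=-\frac35(d_{i-1}+d_{i-2})$ for $i>k$.
For $i>k+1$ the recursion gives $d_i=-0.24d_{i-2}+0.36d_{i-3}$. Consequently
\begin{equation*}
  -\varsigma s_i/t_j\in[3,7.8]\ \ (i\le k),\qquad-\varsigma s_{k+1}/t_j=1.2,\qquad
  |s_i|/t_j\le0.72\ \ (i>k+1).
\end{equation*}
The actual value of $c$ rescales three entries of the right-hand side and three entries of the
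solution. By the uniform spectral bounds, this changes the ratios above by $O(\beta^2)$, uniformly in
$k$ and $m$. Also $s_\pm=\frac1{2\beta^2}-\frac12(x_1+x_2+x_3)>8.5$ for small $\beta$. Since
$0.72<\gamma<1.2$ and $7.8<8.5\gamma$, with margins that are uniform for $\gamma\in[0.95,1)$, the next
step produces \eqref{eqn:state} with $k+1$ and $-\varsigma$. This repeats until $k=m$. \qed

\subsection{Proofs of Corollaries \ref{cor:main} and \ref{cor:finite}}\label{app:gauss}

For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within
$\sqrt k+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ \cite[Theorem II.13]{DS}. Let
$k=\min(2N,p)$, apply this to $Z_J\Omega_J^{-1/2}$, and take a union bound over the at most
$(ep/k)^k$ sets $J$ of size $k$. If $0<\delta<1$ and $n\ge C\delta^{-2}k\log(ep/k)$, then with
probability at least $1-2e^{-c\delta^2n}$ all the norms $\|Z_J^\top Z_J/n-\Omega_J\|$ are at most a
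small multiple of $\delta$. The diagonal entries are then equally close to $1$. After normalizing the
columns we get
\begin{equation}\label{eqn:conc}
  \|G_J-\Omega_J\|\le\delta/2\qquad\text{for all }|J|\le2N .
\end{equation}
For $\delta$ below a constant, this also gives $\alpha I\preceq G_J\preceq LI$.

\medskip\noindent\textbf{Proof of Corollary \ref{cor:main}.}
Fix such a constant $\delta\le\delta_0$. If $\|\Omega\|_{1\to1}\le M$, take $\Sigma=\Omega$. In the
Toeplitz case, approximate the spectral density within $\delta/2$ by an even trigonometric polynomial,
and let $\Sigma$ be its Toeplitz matrix. Then $\|\Omega-\Sigma\|\le\delta/2$, and
$\|\Sigma\|_{1\to1}$ is bounded independently of $p$. With $N=\lceil CT\rceil$, \eqref{eqn:conc}
gives Assumption \ref{ass} for all supports of size $T$ at once. This proves the first assertion.

Given $\Psi$, the vectors $\xi$ and $(x^o-x^\dag)_S$ are centered Gaussian, with covariances at most
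$\sigma^2G$ and equal to $\sigma^2G_S^{-1}$, respectively. Chi-square and Gaussian tail bounds, with
a union bound over sets of size $T$ and over single indices, show that with probability $1-O(1/p)$
\begin{equation*}
  \sqrt T\omega+\|x^o-x^\dag\|=O\bigl(\sigma\sqrt{T\log(ep/T)}\bigr),\qquad
  \|\xi\|_\infty+\|x^o-x^\dag\|_\infty=O\bigl(\sigma\sqrt{\log p}\bigr).
\end{equation*}
The iterate in (i) has threshold at most $C\sigma\sqrt{\log(ep/T)}/\gamma_0$. So (i) follows from
Theorem \ref{thm:main}(i), or from \eqref{eqn:gain} if the iterate is $x^0$.

Under the hypotheses of (ii), the interval in Theorem \ref{thm:main}(ii) contains an interval
$[t,2t]$. We may assume $2t\le t_0$, because $t_0\ge\alpha|x^o|_{\min}$ by \eqref{eqn:gain}. At least
$\log2/\log(1/\gamma)-1$ levels have their threshold in $[t,2t]$. For $c$ small this is enough for
Theorem \ref{thm:main}(ii). \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:finite}.}
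Let $\delta=c/(m\log(2m))$. Let $\Sigma$ be $\Omega$ truncated to a bandwidth
$b=O(\log(1/\delta))$ for which $\|\Omega-\Sigma\|\le\delta/2$. For $c$ small, the numerical
conditions of Theorem \ref{thm:finite} hold with some $N=O(Tm\log^2(2m))$. Then
$\delta^{-2}N\log p=O(Tm^3\log^4(2m)\log p)$, so \eqref{eqn:conc} holds with probability at least
$1-2/p$. Theorem \ref{thm:finite} gives the result. \qed

\end{document}
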